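# Measurable exact sum rules force lexicographic differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's lexicographic derivative and the directed subdifferential of Baier, Farkhi, and Roshchina both obey the sum rule as an equality, and Khan showed that they exist for the same locally Lipschitz functions. This article shows that the sum rule itself dictates such constructions. Consider an additive real functional on the lexicographically smooth functions on an open subset of $\mathbb R^n$, and assume that it depends measurably on function values. No continuity is assumed. It is proved that the functional is an integral of function values and lexicographic derivatives with respect to countably additive measures. The measurable, additive, row-by-row selections of Clarke's generalized Jacobian are shown to be exactly the averages of lexicographic derivatives. The lexicographic derivatives themselves are the only measurable, additive, local extensions of the gradient of affine functions that obey a maximum rule. Measurability cannot be omitted from these results.

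Keywords: nonsmooth analysis, lexicographic derivative, directed subdifferential, integral representation

2020 MSC: 49J52, 26B05, 46E15, 28A05

## 1. Introduction

Clarke's generalized derivatives [1] satisfy the sum rule only as an inclusion, so a sum of subgradients need not be a subgradient of the sum. Two constructions avoid this defect: the *lexicographic (L-)derivatives* $J_{\rm L}f(x;M)$ of Nesterov [2], and the *directed subdifferential* of Baier, Farkhi, and Roshchina [3, 4]. The first underlies methods for nonsmooth automatic differentiation [5]; see [6] for a recent account. The second arose from a theory of differences of convex sets. Despite these different origins, Khan [7] proved that the two exist for the same locally Lipschitz functions and give the same optimality conditions.

This agreement raises a broader question. Could a third generalized derivative obey an exact sum rule and measure something different? With the axiom of choice it could, as Example 3.6 shows. The question of practical interest concerns constructions that can be written down. These are modeled here as maps that are *measurable* with respect to function values. This class includes every construction obtained from function values by countably many arithmetic operations, comparisons, and limits.

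The main result answers the question. A measurable additive real functional on the L-smooth functions that depends only on their behavior near $x$ has the form
$$
\Lambda(f)=a\,f(x)+\int_{O(n)}\langle J_{\rm L}f(x;M),d\alpha(M)\rangle ,
$$
where $a\in\mathbb R$ and $\alpha$ is a finite $\mathbb R^n$-valued Borel measure on the orthogonal group. Without locality, one also integrates over $x$. L-derivatives thus play the role for L-smooth functions that point evaluations play for continuous functions in the Riesz representation theorem. The hypotheses mention neither directional derivatives nor any bound on $\Lambda$. A version with sharp bounds identifies the measurable additive selections of Clarke's generalized gradient and Jacobian. A further theorem singles out Nesterov's derivatives by adding a maximum rule.

Earlier characterizations start from more structure. Nesterov's axioms [2] postulate compatibility with directional derivatives. Živaljević [8] obtained lexicographic rules from additive selections of convex sets that choose extreme points, and Panti [9] described the prime ideals of lattices of piecewise linear functions by orthonormal frames. Schönherr and Schuricht [10, 11] describe Clarke's generalized derivatives using *finitely* additive measures. Such measures are supplied by the Hahn–Banach theorem; the difficulty here is to obtain countable additivity.

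The proof borrows several ideas. The category argument is essentially Christensen's [12]. The induction follows the recursion on dimension in [3, 7]. The extension operator is modeled on Whitney's [13], and the choice of a minimal field of subspaces is inspired by Alberti and Marchese [14].

Section 2 fixes definitions, Section 3 states and proves the results, and Section 4 discusses their scope.

## 2. Mathematical background

Throughout, $X\subset\mathbb R^n$ is open and nonempty, $\mathcal S$ is the unit sphere of $\mathbb R^n$, and $\mathbb N=\{0,1,\dots\}$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}A^{\rm T}B$ and are identified with linear maps. *Homogeneous* means positively homogeneous of degree one. The Jacobian of $f$ is $Jf$, and Clarke's generalized Jacobian is $\partial f$. Derivatives of scalar functions are regarded as vectors.

If $f$ is Lipschitz near $x$ and directionally differentiable at $x$, then $f(x+v)=f(x)+f'(x;v)+o(\|v\|)$; see [15, Chapter 3].

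### 2.1. Lexicographic smoothness

**Definition 1** (from [2]). Let $f:X\to\mathbb R^m$ be Lipschitz near $x$. It is *L-smooth* at $x$ if, for every matrix $M=[m_1\ \cdots\ m_k]$ with $n$ rows, the recursion
$$
f^{(0)}:=f'(x;\cdot),\qquad f^{(j)}:=[f^{(j-1)}]'(m_j;\cdot)\quad(1\le j\le k)
$$
defines maps on all of $\mathbb R^n$. If $M$ has rank $n$, then $f^{(k)}$ is linear, and its matrix is the *L-derivative* $J_{\rm L}f(x;M)$. The set of these matrices is $\partial_{\rm L}f(x)$.

Let $\mathcal L^m(X)$ be the vector space of maps $X\to\mathbb R^m$ that are L-smooth at every point, and let $\mathcal L(X):=\mathcal L^1(X)$. By [7, Theorem 3.1], $\mathcal L(X)$ consists of the locally Lipschitz, directed subdifferentiable functions. Let $\mathcal H$ be the space of homogeneous members of $\mathcal L^m(\mathbb R^n)$, with the separable metric of uniform convergence on $\mathcal S$.

For $g\in\mathcal H$, the set
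$$
\operatorname{lin}g:=\{w: g(y+w)=g(y)+g(w)\text{ for all }y\}
$$
is a subspace on which $g$ is linear. The map $g$ is *additive along* a subspace $U$ if $U\subset\operatorname{lin}g$. It is *constant along* $U$ if it also vanishes on $U$. If $g$ is additive along $U$, then composing $g$ with the orthogonal projections onto $U$ and $U^\perp$ splits it into a linear map and a map that is constant along $U$.

The following facts are in [2, 5] or follow directly from Definition 1.

- **(L1)** Convex functions, $C^1$ maps, and compositions of L-smooth maps are L-smooth. L-derivatives are linear in $f$, act componentwise, and obey the product rule. If $\psi$ is a $C^1$ submersion, then $J_{\rm L}[f\circ\psi](y;M)=J_{\rm L}f(\psi(y);J\psi(y)M)\,J\psi(y)$.
- **(L2)** A map that is Lipschitz near $x$ is L-smooth at $x$ exactly when $f'(x;\cdot)$ exists and lies in $\mathcal H$. If $g\in\mathcal H$ and $h:=g'(\ell;\cdot)$, then $h$ is additive along $\operatorname{lin}g+\mathbb R\ell$, $h(\ell)=g(\ell)$, and $J_{\rm L}h(0;M)=J_{\rm L}g(0;[\ell\ M])$.
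- **(L3)** $J_{\rm L}f(x;M)$ is unchanged if $M$ is replaced by its Gram–Schmidt orthonormalization in $O(n)$, with dependent columns discarded. This replacement is a Borel map.
- **(L4)** A homogeneous Lipschitz map that is invariant under translations by $U$ and L-smooth outside $U$ belongs to $\mathcal H$. Indeed, its directional derivative at any point of $U$ is the map itself.

Given a nonempty compact convex set $C\subset\mathbb R^{m\times n}$, define
$$
\Gamma(B):=\max_{A\in C}\langle A,B\rangle,\qquad \kappa:=\max_{A\in C}\|A\|,\qquad p(g):=\operatorname*{ess\,sup}_{y\in\mathbb R^n}\Gamma(Jg(y)).
$$

**Lemma 2.1.** *The function $p$ is lower semicontinuous on $\mathcal H$, and $p(g)=\max_{B\in\partial g(0)}\Gamma(B)$. Moreover, $\partial_{\rm L}f(x)\subset\partial f(x)$ for $f\in\mathcal L^m(X)$.*

*Proof.* The inequality $\Gamma(Jg)\le a$ holds almost everywhere on an open set exactly when $\langle A,Jg\rangle\le a$ there, as a distribution, for each $A\in C$. This condition passes to locally uniform limits, which proves lower semicontinuity. Applied to difference quotients, it also gives
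$$
p(f'(x;\cdot))\le\max_{B\in\partial f(x)}\Gamma(B),\qquad p(g'(y;\cdot))\le p(g).
$$
The second inequality bounds $\Gamma(Jg(y))$ by $p(g)$ at every point of differentiability, and the formula for $p(g)$ follows. Iterating with $C=\{A\}$ gives $\langle A,J_{\rm L}f(x;M)\rangle\le\max_{B\in\partial f(x)}\langle A,B\rangle$ for every $A$. ∎

### 2.2. Measurable constructions

**Definition 2.** A map on a vector space of functions is *measurable* if it is measurable with respect to the $\sigma$-algebra generated by the evaluations $f\mapsto f(y)$. It is *local at $x$* if it takes equal values on functions that agree near $x$. A map $\Lambda$ into $\mathbb R^r$ is *additive* if $\Lambda(f+g)=\Lambda(f)+\Lambda(g)$.

A measurable additive map is linear, because $t\mapsto\Lambda(tf)$ is a Borel solution of Cauchy's equation. Being an iterated limit of difference quotients, $J_{\rm L}f(x;M)$ is jointly measurable in $(f,x,M)$.

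For a sequence $(f^k)$ and a set $R\subset\mathbb N$, write $f^R:=\sum_{k\in R}f^k$ when this series converges pointwise.

Define $\eta^k:[0,\infty)\to[0,1]$ by $\eta^k(0)=0$ and $\eta^k(2^{-j})=\delta_{jk}$ for $j\in\mathbb N$, with $\eta^k$ affine between consecutive nodes and constant on $[1,\infty)$. For $t>0$ and $R\subset\mathbb N$,
$$
\eta^{\mathbb N}(t)=1,\qquad 0\le\eta^R(t)\le1,\qquad |(\eta^R)'(t)|\le 2/t\ \text{ away from the nodes}. \tag{1}
$$

## 3. Main results

Section 3.1 states the representation theorems and reduces them to a statement about homogeneous maps. That statement is proved in Section 3.2. Section 3.3 treats the maximum rule.

### 3.1. Representing measurable additive functionals

The proofs of the next two theorems follow their corollaries and three preparatory results.

**Theorem 3.1.** *A functional $\Lambda:\mathcal L(X)\to\mathbb R$ is measurable and additive if and only if*
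$$
\Lambda(f)=\int_X f\,d\sigma+\int_{X\times O(n)}\langle J_{\rm L}f(x;M),d\alpha(x,M)\rangle \tag{2}
$$
*for some finite, compactly supported Borel measures $\sigma$ and $\alpha$ with values in $\mathbb R$ and $\mathbb R^n$, respectively.*

*It is measurable, additive, and local at $x\in X$ if and only if*
$$
\Lambda(f)=a\,f(x)+\int_{O(n)}\langle J_{\rm L}f(x;M),d\alpha(M)\rangle \tag{3}
$$
*for some $a\in\mathbb R$ and some finite $\mathbb R^n$-valued Borel measure $\alpha$.*

A generalized derivative may take values in an infinite-dimensional space, as the directed subdifferential does. Theorem 3.1 then applies to each of its measurable additive real coordinates.

**Theorem 3.2.** *Let $x\in X$, and let $C\subset\mathbb R^{m\times n}$ be nonempty, compact, and convex. A measurable additive functional $\Lambda:\mathcal L^m(X)\to\mathbb R$ satisfies*
$$
\Lambda(f)\le\max\{\langle A,B\rangle:A\in C,\ B\in\partial f(x)\}\quad\text{for all }f \tag{4}
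$$
*if and only if there is a Borel probability measure $\pi$ on $O(n)\times C$ such that*
$$
\Lambda(f)=\int\langle A,J_{\rm L}f(x;M)\rangle\,d\pi(M,A)\quad\text{for all }f.
$$

**Corollary 3.3.** *Let $D:\mathcal L(X)\to\mathbb R^n$ be measurable and additive, and let $x\in X$.*

*(a) One has $Df\in\partial f(x)$ for all $f$ if and only if, for each $d\in\mathbb R^n$, there is a Borel probability measure $\mu_d$ on $O(n)$ with $\langle Df,d\rangle=\int\langle J_{\rm L}f(x;M),d\rangle\,d\mu_d(M)$ for all $f$.*

*(b) The matrix with rows $Df_1,\dots,Df_n$ lies in $\partial F(x)$ for every $F=(f_1,\dots,f_n)\in\mathcal L^n(X)$ if and only if there is a Borel probability measure $\mu$ on $O(n)$ with*
$$
Df=\int J_{\rm L}f(x;M)\,d\mu(M)\quad\text{for all }f.
$$

*Proof.* For (a), apply Theorem 3.2 to $\langle Df,d\rangle$ with $C=\{d\}$. For necessity in (b), apply it to $\Lambda(F):=\sum_i\langle Df_i,e_i\rangle$ with $C=\{I\}$, and then take $F=fe_i$. Sufficiency follows from Lemma 2.1. ∎

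In finite dimensions, the mean of a bounded random vector lies in the convex hull of its range. The values $Df$ attained by the rules in (b) therefore form exactly the set $\operatorname{conv}\partial_{\rm L}f(x)$ that appears in [7, Theorem 3.6].

The next corollary says that a measurable rule that is exact for finite sums is also exact for expectations.

**Corollary 3.4.** *Let $(f_\xi)$ be a family in $\mathcal L(X)$, indexed by a probability space, with a common Lipschitz constant. Suppose that $\xi\mapsto f_\xi(y)$ is integrable for each $y$. Then $\mathbb Ef_\xi\in\mathcal L(X)$, and $\Lambda(\mathbb Ef_\xi)=\mathbb E\Lambda(f_\xi)$ for every measurable additive $\Lambda$.*

*Proof.* By dominated convergence, expectation commutes with each step of Definition 1. Apply Fubini's theorem to (2). ∎

**Example 3.5.** The two parts of Corollary 3.3 describe different classes of rules. For $n=2$, Khan and Yuan [16] proved that the *compass difference*, with components $\frac12(f'(x;e_i)-f'(x;-e_i))$, lies in $\partial f(x)$. Suppose that it had the form in (b), with $x=0$. Its first component vanishes for $f(y)=y_1|y_2|/\|y\|$, while $\partial f/\partial y_1=|y_2|^3/\|y\|^3$. The first column of $\mu$-almost every $M$ would then be $\pm e_1$. By symmetry it would also be $\pm e_2$, which is impossible.

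**Example 3.6.** Measurability cannot be omitted. Let $X=\mathbb R^n$ and $x=0$, and let $Df$ be the limit of $J_{\rm L}f(e_1/(2\pi k);I)$ along a free ultrafilter on the positive integers. This rule is additive and local. It has the Jacobian property in Corollary 3.3(b), and it satisfies $D\max\{f,g\}\in\{Df,Dg\}$. For $f(y)=y_1^2\sin(1/y_1)$, extended by continuity, it gives $Df=-e_1$. Yet $f(0)$ and all L-derivatives of $f$ at $0$ vanish.

Measurability enters the proofs through the following lemma. Subsets of $\mathbb N$ are identified with points of the Cantor space $\{0,1\}^{\mathbb N}$.

**Lemma 3.7.** *If $\mathcal C\subset\{0,1\}^{\mathbb N}$ is comeager and $R\subset\mathbb N$, then there are $R_1,\dots,R_4\in\mathcal C$ with $1_R=1_{R_1}+1_{R_2}-1_{R_3}-1_{R_4}$.*

*Proof.* The quadruples that solve this equation form a countable product of finite sets. In each factor, each of the four entries takes both values $0$ and $1$. The four projections to $\{0,1\}^{\mathbb N}$ are therefore continuous and open. The four preimages of $\mathcal C$ are comeager, so they intersect. ∎

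**Lemma 3.8** (cf. [12]). *Let $\Lambda$ be a measurable additive functional on a vector space of functions. If every $f^R$ exists and belongs to this space, then $\Lambda(f^{\mathbb N})=\sum_k\Lambda(f^k)$.*

*Proof.* The function $\tau(R):=\Lambda(f^R)$ is Borel and finitely additive. Fix $\epsilon>0$. By Baire's theorem, some set $\{|\tau-a|<\epsilon\}$ is comeager in a cylinder. After subtracting the contribution of the fixed coordinates, one obtains $j$ and $a'$ such that $|\tau(R)-a'|<\epsilon$ for a comeager family of sets $R\subset[j,\infty)$. Lemma 3.7 gives $|\tau(R)|<4\epsilon$ for every $R\subset[j,\infty)$. ∎

The next result needs only the weakest form of an exact sum rule.

**Proposition 3.9.** *Let $\mathcal D$ be a measurable map from $\mathcal L^m(X)$ to a separable metric space. Suppose that $\mathcal D$ is local at $x$, and that $\mathcal D(f+g)$ is determined by $\mathcal Df$ and $\mathcal Dg$. Then*
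$$
\mathcal Df=\mathcal D\big[f(x)+f'(x;\cdot-x)\big].
$$

*Proof.* The set $\mathcal N:=\{f:\mathcal D(f+g)=\mathcal Dg\text{ for all }g\}$ is an additive group. It contains $f_1-f_2$ whenever $\mathcal Df_1=\mathcal Df_2$.

Put $r:=f-f(x)-f'(x;\cdot-x)$ and $r^k:=\eta^k(\|\cdot-x\|)\,r$. By (1), each $r^R$ is locally Lipschitz. It is L-smooth away from $x$ and has zero derivative at $x$, so it belongs to $\mathcal L^m(X)$.

Each $r^k$ vanishes near $x$. Hence the Borel map $R\mapsto\mathcal Dr^R$ is invariant under finite changes of $R$. By the topological zero–one law [17, Theorem 8.47], it is constant on a comeager set. Lemma 3.7 now gives $r=(r^{R_1}-r^{R_3})+(r^{R_2}-r^{R_4})\in\mathcal N$. ∎

On the space of *all* locally Lipschitz functions, the same proof applies to $r:=f-f(x)$ and shows that $\mathcal Df$ depends only on $f(x)$. Some restriction on the functions, such as L-smoothness, is therefore unavoidable.

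The following proofs use Proposition 3.10 below, in the case where its parameter space is a single point and $U=\{0\}$.

*Proof of Theorem 3.2.* Sufficiency follows from Lemma 2.1. Conversely, (4) applied to $\pm f$ shows that $\Lambda$ vanishes on maps that are constant near $x$. By Proposition 3.9, $\Lambda(f)=\Lambda_0(f'(x;\cdot))$, where $\Lambda_0(g):=\Lambda(g(\cdot-x)|_X)$ for $g\in\mathcal H$. Lemma 2.1 gives $\Lambda_0\le p$, and Lemma 3.8 shows that $\Lambda_0$ is countably additive. Proposition 3.10 gives the representation. ∎

*Proof of Theorem 3.1.* Functionals of the forms (2) and (3) have the stated properties, by joint measurability of the L-derivative.

Suppose that $\Lambda$ is measurable, additive, and local at $x$, and define $\Lambda_0$ as above. There is a constant $\kappa$ with $\Lambda_0(g)\le\kappa\operatorname{Lip}(g)$ on $\mathcal H$. Otherwise, one could choose $g^k$ with $\operatorname{Lip}(g^k)\le2^{-k}$ and $\Lambda_0(g^k)\ge1$. Directional differentiation does not increase Lipschitz constants, so every subseries could be differentiated termwise, repeatedly. Each $g^R$ would then lie in $\mathcal H$, contradicting Lemma 3.8.

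Apply Proposition 3.10 to $\Lambda_0$, with $C$ the ball of radius $\kappa$. Let $\alpha$ be the projection of the vector measure $A\,d\pi$ to $O(n)$. Proposition 3.9 then gives (3), with $a=\Lambda(1)$.

Now drop locality. There is a compact set $X_0\subset X$ such that $\Lambda(f)=0$ whenever $f$ vanishes on $X_0$. Otherwise, there would be functions $f^k$ with $\Lambda(f^k)=1$ that vanish on the successive members of a compact exhaustion of $X$. All their subseries would be locally finite, contradicting Lemma 3.8.

Choose $\chi\in C_c^\infty(X)$ equal to $1$ on $X_0$, and extend $\chi f$ by zero. Define
$$
\hat f(y,t):=t\,(\chi f)(y/t)\quad(t>0),\qquad \hat f(y,t):=0\quad(t\le0). \tag{5}
$$
By (L1) and (L4), $\hat f$ is a homogeneous L-smooth function on $\mathbb R^{n+1}$. The argument just given for $\Lambda_0$ applies to the functional $g\mapsto\Lambda(g(\cdot,1)|_X)$ on such functions. Thus
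$$
\Lambda(f)=\Lambda(\chi f)=\int_{O(n+1)}\langle J_{\rm L}\hat f(0;N),d\hat\alpha(N)\rangle
$$
for a finite vector measure $\hat\alpha$.

Let $(y,t)$ be the first column of $N$. The integrand vanishes unless $t>0$ and $\xi:=y/t\in\operatorname{supp}\chi$. In that case, (L1)–(L3) give
$$
J_{\rm L}\hat f(0;N)=\big(G,\ \chi(\xi)f(\xi)-\langle G,\xi\rangle\big),\qquad G:=\chi(\xi)J_{\rm L}f(\xi;M)+f(\xi)\nabla\chi(\xi),
$$
where $M$ is the orthonormalization of $[I\ \ {-\xi}]N$. This is linear in $f(\xi)$ and $J_{\rm L}f(\xi;M)$, with bounded Borel coefficients. Pushing forward by $N\mapsto(\xi,M)$ gives (2). ∎

### 3.2. Constructing the representing measure

The representing measure is built one column of $M$ at a time. The columns already chosen become parameters, so the induction requires a parametric statement.

Let $Z$ be a compact metric space with a Borel probability measure $\rho$, and let $z\mapsto U_z$ be a Borel family of subspaces of $\mathbb R^n$. A *field* is a Borel map $z\mapsto g_z\in\mathcal H$ with bounded Lipschitz constants. Let $\mathcal F(U)$ be the space of fields for which each $g_z$ is additive along $U_z$.

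A sequence $(g^k)$ in $\mathcal F(U)$ is *summable* if every $g^R$ exists and belongs to $\mathcal F(U)$, with a Lipschitz bound independent of $R$. A linear functional $\Lambda$ is *countably additive* if $\Lambda(g^{\mathbb N})=\sum_k\Lambda(g^k)$ for all summable sequences.

**Proposition 3.10.** *Let $\Lambda$ be a countably additive linear functional on $\mathcal F(U)$ that satisfies $\Lambda(g)\le\int p(g_z)\,d\rho(z)$. Then there is a Borel probability measure $\pi$ on $Z\times O(n)\times C$, with first marginal $\rho$, such that*
$$
\Lambda(g)=\int\langle A,J_{\rm L}g_z(0;M)\rangle\,d\pi(z,M,A)\quad\text{for all }g\in\mathcal F(U).
$$

The proof uses five lemmas. In all of them, the hypotheses of the proposition are assumed, and $U_z$ has constant codimension $q\ge1$. Let $Q_z$ be the orthogonal projection onto $U_z^\perp$, and put
$$
\theta_z(y):=\frac{Q_zy}{\|Q_zy\|}\quad(y\notin U_z),\qquad \Sigma:=\{(z,\ell)\in Z\times\mathcal S:\ell\perp U_z\}.
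$$
Let $\mathcal F_0\subset\mathcal F(U)$ consist of the fields that are constant along $U_z$. Write $g'_{z,\ell}:=g_z'(\ell;\cdot)$.

The first lemma distributes $\Lambda$ over the sphere.

**Lemma 3.11.** *There are a Borel probability measure $\nu$ on $\Sigma$ with first marginal $\rho$, a bounded Borel matrix function $A$ on $\Sigma$, and a linear map $T:\mathcal F(U)\to L^\infty(\nu)$ with the following properties.*

*(a) $\Lambda(g)=\int Tg\,d\nu$. If each $g_z$ is a linear map $B(z)$, then $Tg=\langle A,B(z)\rangle$.*

*(b) For each $g\in\mathcal F(U)$ and $\nu$-almost every $(z,\ell)$,*
$$
Tg(z,\ell)\le p_{z,\ell}(g):=\inf_{r>0}\ \operatorname*{ess\,sup}_{\|\theta_z(y)-\ell\|<r}\Gamma(Jg_z(y)).
$$

*(c) If $(g^k)$ is summable in $\mathcal F_0$ and $\phi\in L^1(\nu)$, then $\int\phi\,Tg^{\mathbb N}d\nu=\sum_k\int\phi\,Tg^k\,d\nu$.*

*Proof.* Consider pairs $(B,s)$ of essentially bounded functions on $Z\times\mathbb R^n$, with $B$ matrix-valued and $s$ scalar. The underlying measure is the product of $\rho$ and Lebesgue measure. The functional
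$$
P(B,s):=\int_Z\operatorname*{ess\,sup}_y\,[\Gamma(B(z,y))+s(z,y)]\,d\rho(z)
$$
is sublinear, and $\Lambda(g)\le P(Jg,0)$. The Hahn–Banach theorem gives linear functionals $L$ and $\lambda$ with $L(Jg)=\Lambda(g)$ and $L(B)+\lambda(s)\le P(B,s)$.

Taking $B=0$ shows that $\lambda$ is positive and agrees with $\rho$ on functions of $z$. Taking $s=-\Gamma(B)$ gives
$$
L(B)\le\lambda(\Gamma(B)),\qquad |L(B)|\le\kappa\,\lambda(\|B\|). \tag{6}
$$

A *test function* is a bounded Borel function $\phi$ on $Z\times\mathcal S$ that is continuous in its second argument. Write $\tilde\phi(z,y):=\phi(z,\theta_z(y))$. The Riesz theorem gives a probability measure $\nu$, with first marginal $\rho$, such that $\lambda(\tilde\phi)=\int\phi\,d\nu$ for continuous $\phi$.

Both sides are bounded by $\int\max_\ell|\phi(z,\ell)|\,d\rho$, and continuous functions are dense in $L^1(\rho;C(\mathcal S))$. The identity therefore holds for all test functions. The choice $\phi=\|\ell-Q_z\ell\|$ shows that $\nu(\Sigma)=1$.

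By (6), $|L(\tilde\phi Jg)|\le\kappa\|Jg\|_\infty\int|\phi|\,d\nu$. Hence there is a unique $Tg\in L^\infty(\nu)$ with
$$
L(\tilde\phi Jg)=\int\phi\,Tg\,d\nu
$$
for all test functions, and $\|Tg\|_\infty\le\kappa\|Jg\|_\infty$. Define $A$ by $TB=\langle A,B\rangle$ for constant matrices $B$. Working entry by entry gives
$$
L(\tilde B)=\int\langle A,B\rangle\,d\nu \tag{7}
$$
for matrix-valued test functions $B$. This proves (a).

For (b), let $O$ belong to a countable base of $\mathcal S$. Let $s_O(z)$ be the essential supremum of $\Gamma(Jg_z)$ on the open set $\theta_z^{-1}(O)$, or $0$ if that set is empty. For a test function $\phi\ge0$ that vanishes outside $Z\times O$, (6) gives $\int\phi\,Tg\,d\nu\le\int\phi\,s_O\,d\nu$. Thus $Tg\le s_O$ almost everywhere on $Z\times O$, and (b) follows.

For (c), put $r^j:=g^{[j,\infty)}$. The functions $Tr^j$ are uniformly bounded. It therefore suffices to prove that $\int\phi\,Tr^j\,d\nu\to0$ when $\phi(z,\ell)=\psi(z)\chi(\ell)$, with $\psi$ continuous and $\chi$ a polynomial. In this case, with $\ell=\theta_z(y)$,
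$$
\nabla_y\tilde\phi=\psi(z)\,\frac{(Q_z-\ell\ell^{\rm T})\nabla\chi(\ell)}{\|Q_zy\|},\qquad g^R_z(y)=\|Q_zy\|\,g^R_z(\ell).
$$
Together with (L4), these formulas show that the fields $\tilde\phi g^k$, extended by zero on $U_z$, are summable. They also give $J(\tilde\phi r^j)=\tilde\phi Jr^j+\tilde B^j$, where
$$
B^j(z,\ell):=\psi(z)\,r^j_z(\ell)\big[(Q_z-\ell\ell^{\rm T})\nabla\chi(\ell)\big]^{\rm T}.
$$
The test functions $B^j$ tend to zero pointwise and boundedly. By (7) and countable additivity,
$$
\int\phi\,Tr^j\,d\nu=\Lambda(\tilde\phi r^j)-\int\langle A,B^j\rangle\,d\nu\to0.\qquad∎
$$

The bound in (b) involves a neighborhood of $\ell$. The next three lemmas replace it by a bound that involves only the directional derivative at $\ell$.

For a compact set $K\subset\Sigma$, let $K_z$ be its fiber over $z$. All fields constructed from $K$ are defined to be zero when $K_z$ is empty. Otherwise, put
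$$
\delta_z(y):=\operatorname{dist}(\theta_z(y),K_z),\qquad Y_z:=\{y\notin U_z:\delta_z(y)>0\}.
$$
The function $\delta_z(y)$ is jointly Borel. It is L-smooth on the open set $Y_z$, because $\operatorname{dist}(\cdot,K_z)^2-\|\cdot\|^2$ is concave.

Lipschitz bounds will be checked pointwise. A map $g$ on $\mathbb R^n$ is $b$-Lipschitz if $\limsup_{y'\to y}\|g(y')-g(y)\|/\|y'-y\|\le b$ at every $y$.

**Lemma 3.12.** *If $g\in\mathcal F_0$ and $g'_{z,\ell}=0$ for all $(z,\ell)\in K$, then $Tg=0$ almost everywhere on $K$.*

*Proof.* By Lemma 3.11(b), one may assume that $g_z=0$ when $K_z$ is empty. Let $b$ be a Lipschitz bound for $g$. Since $g_z(\ell)=g'_{z,\ell}(\ell)=0$ on $K$,
$$
\|g_z(y)\|\le b\,\|Q_zy\|\,\delta_z(y).
$$
Put $g^k_z:=\eta^k(\delta_z)g_z$ on $Y_z$, and $g^k_z:=0$ elsewhere. By (1), the maps $g^R_z$ have uniformly bounded Jacobians on $Y_z$, and they are L-smooth there.

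Also $\|g^R_z\|\le\|g_z\|$. This gives a pointwise Lipschitz bound outside $Y_z$, and a zero derivative wherever $\theta_z(y)\in K_z$. By (L4), $(g^k)$ is summable, with sum $g$.

Each $g^k_z$ vanishes where $\delta_z$ is small. Lemma 3.11(b), applied to $\pm g^k$, gives $Tg^k=0$ almost everywhere on $K$. The claim follows from Lemma 3.11(c). ∎

A *jet* on $K$ is a Borel family $(h_{z,\ell})_{(z,\ell)\in K}$ in $\mathcal H$ with the following properties. The maps have a common Lipschitz bound $b$. Each $h_{z,\ell}$ is constant along $U_z$ and additive along $\mathbb R\ell$. Finally, there is a bounded nondecreasing function $\omega$, with $\omega(0+)=0$, such that
$$
\|h_{z,\ell}(v)-h_{z,\ell'}(v)\|\le t\,\omega(t) \tag{8}
$$
whenever $\ell,\ell'\in K_z$ are both within distance $t$ of $v\in\mathcal S$.

**Lemma 3.13.** *There is a linear map $E_K$ from jets on $K$ to $\mathcal F_0$ that commutes with pointwise convergence. The Lipschitz constants of $E_Kh$ are at most $c(b+\sup\omega)$, where $c$ depends only on $m$ and $n$. For $(z,\ell)\in K$ and every matrix $B$,*
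$$
(E_Kh)'_{z,\ell}=h_{z,\ell},\qquad p_{z,\ell}(E_Kh+B)\le\inf_{r>0}\ \sup_{\ell'\in K_z,\ \|\ell'-\ell\|<r}p(h_{z,\ell'}+B). \tag{9}
$$

*Proof.* For each $k\in\mathbb N$, fix a maximal $2^{-k}$-separated subset of $\mathcal S$. For $a$ in this subset, consider the function $\max\{0,2-2^k\|v-a\|\}$ of $v\in\mathcal S$. These functions have sum at least $1$. Dividing by the sum gives a partition of unity $(\beta_{k,a})_a$.

For $i=(k,a)$, let $\ell_i(z)$ be a nearest point to $a$ in $K_z$, chosen as a Borel function of $z$ [17, Theorem 12.13]. Put
$$
\phi_i(y):=\eta^k(\delta_z(y))\,\beta_{k,a}(\theta_z(y)).
$$
These functions form a locally finite L-smooth partition of unity on $Y_z$. The number of their supports that contain a given $y\in Y_z$ is bounded in terms of $n$. For each such index, $\delta_z(y)/2\le 2^{-k}\le2\delta_z(y)$, and hence
$$
\|\ell_i(z)-\theta_z(y)\|\le9\delta_z(y),\qquad \|\nabla\phi_i(y)\|\le\frac{c}{\delta_z(y)\|Q_zy\|}, \tag{10}
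$$
the latter wherever the gradient exists.

Define $g=E_Kh$ by
$$
g_z(y):=\begin{cases}\sum_i\phi_i(y)\,h_{z,\ell_i(z)}(y),&y\in Y_z,\\ h_{z,\theta_z(y)}(y),&y\notin U_z,\ \theta_z(y)\in K_z,\\ 0,&y\in U_z.\end{cases}
$$
This map is homogeneous, invariant along $U_z$, and Borel in $z$. Each of its values is a fixed finite linear combination of values of $h$.

Since $\sum_i\nabla\phi_i=0$, (8) and (10) give, almost everywhere on $Y_z$,
$$
\Big\|Jg_z(y)-\sum_i\phi_i(y)\,Jh_{z,\ell_i(z)}(y)\Big\|\le c\,\omega(9\delta_z(y)). \tag{11}
$$
For $\ell\in K_z$, $y\notin U_z$, and $t:=\|\theta_z(y)-\ell\|$, they also give
$$
\|g_z(y)-h_{z,\ell}(y)\|\le 9t\,\omega(9t)\,\|Q_zy\|.
$$
Thus $g_z$ agrees with $h_{z,\ell}$ to first order at each $y$ with $\theta_z(y)=\ell$. Such a point $y$ lies in $\operatorname{lin}h_{z,\ell}$, so $g_z'(y;\cdot)=h_{z,\ell}$. Finally, $\|g_z(y)\|\le b\|Q_zy\|$ everywhere.

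These estimates give the Lipschitz bound. By (L2) and (L4), $g\in\mathcal F_0$. The inequality in (9) follows from (11), the convexity of $\Gamma$, and the formula for $g_z'(y;\cdot)$ at points with $\theta_z(y)\in K_z$. ∎

Call a compact set $K\subset\Sigma$ *regular* for $g\in\mathcal F_0$ if $g'$ is continuous on $K$ and
$$
g_z(\ell+v)=g_z(\ell)+g'_{z,\ell}(v)+o(\|v\|)\quad\text{uniformly for }(z,\ell)\in K.
$$
By the theorems of Egorov and Lusin, there are regular sets of measure arbitrarily close to $1$. They can be chosen to be regular for countably many fields at once, and to make countably many given Borel maps into separable metric spaces continuous.

**Lemma 3.14.** *Let $g\in\mathcal F_0$. For almost every $(z,\ell)$ and all matrices $B$,*
$$
Tg(z,\ell)+\langle A(z,\ell),B\rangle\le p(g'_{z,\ell}+B).
$$

*Proof.* Both sides are continuous in $B$, so it suffices to treat a fixed $B$. Let $K$ be a regular set for $g$ on which $p(g'+B)$ is continuous. By (L2),
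$$
g'_{z,\ell}(v)=g_z(\ell)+g'_{z,\ell}(v-\ell)=g_z(v)+o(\|v-\ell\|)
$$
uniformly on $K$. Hence $g'$ is a jet on $K$.

Lemma 3.12, applied to $g-E_Kg'$, gives $Tg=T(E_Kg')$ almost everywhere on $K$. Lemma 3.11(b), applied to $E_Kg'+B$, and (9) now give the inequality almost everywhere on $K$. Let $\nu(K)\to1$. ∎

The last lemma determines which families of homogeneous maps occur as directional derivatives on sets of large measure.

**Lemma 3.15.** *There are a countable set $\mathcal G\subset\mathcal F_0$ and a Borel family of subspaces $W_{z,\ell}\supset U_z+\mathbb R\ell$, indexed by $\Sigma$, with the following properties.*

*(a) For each $g\in\mathcal F_0$, the map $g'_{z,\ell}$ is additive along $W_{z,\ell}$ almost everywhere.*

*(b) Let $K$ be regular for all members of $\mathcal G$, with $W$ continuous on $K$. Let $h:K\to\mathcal H$ be continuous, with each $h_{z,\ell}$ being $b$-Lipschitz and constant along $W_{z,\ell}$. Then $h$ is a jet, with $\omega\le2b$.*

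*Proof.* For a countable set $\mathcal G\subset\mathcal F_0$, put $W_{z,\ell}:=\bigcap_{g\in\mathcal G}\operatorname{lin}g'_{z,\ell}$. The relation $w\in\operatorname{lin}h$ is closed. The unit ball of $W_{z,\ell}$ therefore depends upper semicontinuously on $(g'_{z,\ell})_{g\in\mathcal G}$, and so $W$ is Borel. By (L2), it contains $U_z+\mathbb R\ell$.

Choose $\mathcal G$ to minimize $\int\dim W\,d\nu$; the union of a minimizing sequence does so. Adding one more field to $\mathcal G$ changes $W$ only on a null set. This proves (a).

For (b), it will first be shown that
$$
\operatorname{dist}(\ell'-\ell,W_{z,\ell})=o(\|\ell'-\ell\|)\quad\text{uniformly for }(z,\ell),(z,\ell')\in K. \tag{12}
$$
Suppose not. By compactness and the continuity of $W$, there are points $(z_j,\ell_j)$ and $(z_j,\ell_j')$ of $K$ with a common limit $(z,\ell)$ such that
$$
(\ell_j'-\ell_j)/t_j\to w\notin W_{z,\ell},\qquad t_j:=\|\ell_j'-\ell_j\|.
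$$
For $g\in\mathcal G$ and $v\in\mathbb R^n$, divide the identity
$$
g_{z_j}(\ell_j'+t_jv)-g_{z_j}(\ell_j)=\big[g_{z_j}(\ell_j'+t_jv)-g_{z_j}(\ell_j')\big]+\big[g_{z_j}(\ell_j')-g_{z_j}(\ell_j)\big]
$$
by $t_j$. In the limit, regularity gives $g'_{z,\ell}(w+v)=g'_{z,\ell}(v)+g'_{z,\ell}(w)$. Hence $w\in W_{z,\ell}$, a contradiction.

Now take $v,\ell,\ell',t$ as in (8). Since $\ell\in W_{z,\ell}$ and $\ell'\in W_{z,\ell'}$,
$$
h_{z,\ell}(v)-h_{z,\ell'}(v)=h_{z,\ell}(v-\ell)-h_{z,\ell'}(v-\ell').
$$
The norm of this difference is at most $2bt$. It is also at most
$$
b\operatorname{dist}(\ell'-\ell,W_{z,\ell})+t\max_{\mathcal S}\|h_{z,\ell}-h_{z,\ell'}\|,
$$
which is $o(t)$ uniformly, by (12) and the uniform continuity of $h$. ∎

*Proof of Proposition 3.10.* The proof is by induction on the largest codimension $q$ of the subspaces $U_z$.

If $q=0$, then fields are bounded Borel matrix functions $B(z)$, and $|\Lambda(B)|\le\kappa\int\|B\|\,d\rho$. Hence $\Lambda(B)=\int\langle A(z),B(z)\rangle\,d\rho$ for a bounded Borel function $A$. The bound on $\Lambda$ gives $\langle A(z),\cdot\rangle\le\Gamma$, and thus $A(z)\in C$, almost everywhere. Take $\pi$ to be the image of $\rho$ under $z\mapsto(z,I,A(z))$.

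Let $q\ge1$, and partition $Z$ into the Borel sets $Z_j$ on which $U_z$ has codimension $j$. Sets of measure zero do not contribute to $\Lambda$. For each remaining set, the functional $g\mapsto\Lambda(1_{Z_j}g)/\rho(Z_j)$ satisfies the hypotheses for the normalized restriction of $\rho$, with $U$ redefined outside $Z_j$ as a fixed subspace of codimension $j$. One may therefore assume that the codimension is constant. Take $\nu,A,T,W$ from the lemmas, and set $W:=\mathbb R^n$ outside $\Sigma$.

*Step 1: a functional on directional derivatives.* Consider a field $h\in\mathcal F(W)$ over $Z\times\mathcal S$. Split it as $h=B+h_\perp$, with $B$ linear and $h_\perp$ constant along $W$. Choose compact sets $K_j$ as in Lemma 3.15(b), on each of which $h_\perp$ is continuous, so that their union has full measure. Define
$$
\hat Th:=T(E_{K_j}h_\perp)+\langle A,B\rangle\quad\text{on }K_j\setminus\textstyle\bigcup_{i<j}K_i.
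$$
For any $g\in\mathcal F_0$ and any Borel matrix function $\bar B$,
$$
\hat Th=Tg+\langle A,\bar B\rangle\quad\text{almost everywhere on }\{h=g'+\bar B\}. \tag{13}
$$
To see this, apply Lemma 3.14 to $\pm(g-E_{K_j}h_\perp)$, with the matrices $\pm(\bar B-B)$. On the intersection of this set with $K_j$, both right-hand sides equal $p(0)=0$.

By (13), $\hat Th$ does not depend on the choice of the sets $K_j$, and $\hat T$ is linear. Lemma 3.14 also gives $\hat Th\le p(h)$ almost everywhere. Therefore
$$
\hat\Lambda(h):=\int\hat Th\,d\nu\le\int p(h_{z,\ell})\,d\nu.
$$

*Step 2: countable additivity.* Let $(h^k)$ be summable in $\mathcal F(W)$. The linear parts are handled by dominated convergence, so assume that each $h^k$ is constant along $W$.

At each argument, the series converges absolutely, because all of its subseries converge. Together with the common Lipschitz bound, this gives
$$
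\epsilon_j(z,\ell):=\sup_{R\subset[j,\infty)}\ \max_{\mathcal S}\|h^R_{z,\ell}\|\to0.
$$
The supremum may be taken over finite sets, so $\epsilon_j$ is Borel.

Choose $K$ as in Lemma 3.15(b), with measure close to $1$, so that every $h^k$ is continuous on $K$ and $\epsilon_j\to0$ uniformly there. Then every $h^R$ is continuous on $K$. By Lemmas 3.15(b) and 3.13, the sequence $(E_Kh^k)$ is summable in $\mathcal F_0$, with sums $E_Kh^R$. Equation (13) and Lemma 3.11(c) give
$$
\int_K\hat Th^{[j,\infty)}\,d\nu\to0.
$$
The integrands are uniformly bounded on $\Sigma$, and $\nu(\Sigma\setminus K)$ is arbitrarily small. Thus $\hat\Lambda$ is countably additive.

*Step 3: induction.* Every $W_{z,\ell}$ has codimension at most $q-1$. The inductive hypothesis represents $\hat\Lambda$ by a probability measure $\hat\pi$ on $(Z\times\mathcal S)\times O(n)\times C$ with first marginal $\nu$.

Let $g\in\mathcal F(U)$, and split it into a linear field and a member of $\mathcal F_0$. By Lemma 3.15(a), $g'$ belongs to $\mathcal F(W)$ after modification on a null set. By (13) and Lemma 3.11(a), $\hat Tg'=Tg$ almost everywhere. Hence, by (L2),
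$$
\Lambda(g)=\hat\Lambda(g')=\int\langle A,J_{\rm L}g_z(0;[\ell\ M])\rangle\,d\hat\pi(z,\ell,M,A).
$$
By (L3), orthonormalizing $[\ell\ M]$ pushes $\hat\pi$ forward to the required measure. ∎

### 3.3. Characterizing the lexicographic derivative

An average of L-derivatives need not select one branch of a maximum. Requiring that it do so leaves only Nesterov's derivatives.

**Theorem 3.16.** *A map $D:\mathcal L(X)\to\mathbb R^n$ has the form $Df=J_{\rm L}f(x;M)$ for some $M\in O(n)$ if and only if it is measurable, additive, and local at $x$, returns the gradient of each affine function, and satisfies*
$$
D\max\{f,g\}\in\{Df,Dg\}\quad\text{for all }f,g. \tag{14}
$$
*The matrix $M$ is unique.*

*Proof.* At each step of Definition 1, the derivative of $\max\{f,g\}$ is $f^{(j)}$, $g^{(j)}$, or their maximum. A maximum of two linear functions is linear only if they coincide, so L-derivatives satisfy (14). Their other listed properties were noted in Section 2 or are immediate.

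If $M,N\in O(n)$ first differ in column $j$, put $a:=m_j-n_j$. The L-derivatives of $|\langle a,\cdot-x\rangle|$ at $x$ for $M$ and $N$ are $a$ and $-a$. This proves uniqueness.

For the converse, the following claim is proved by induction on $n$. *If $D:\mathcal L(X)\to\mathbb R^r$ is measurable, additive, and local at $x$, and satisfies (14), then $Df$ is a linear function of $(f(x),J_{\rm L}f(x;M))$ for some $M\in O(n)$.* The normalization on affine functions then gives the theorem.

The case $n=0$ is trivial. Let $n\ge1$, and assume that $x=0$. By Proposition 3.9, it suffices to consider $D$ on $\mathcal H$, where it may be assumed to be nonzero.

Call an open set $O\subset\mathcal S$ *active* if $Dg\ne0$ for some $g\in\mathcal H$ that vanishes on $\mathcal S\setminus O$. By passing to the positive or negative part, one may take $g\ge0$. Additivity and (14) give $D\min\{g,h\}\in\{Dg,Dh\}$. Since $D0=0$, two disjoint open sets cannot both be active.

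A smooth partition of unity shows that inactive sets cannot cover $\mathcal S$. Some $\ell\in\mathcal S$ therefore has only active neighborhoods. Consequently, $Dg=0$ whenever $g\in\mathcal H$ vanishes near $\ell$.

Let the rows of $\Pi$ be an orthonormal basis of $\ell^\perp$. For $u\in\mathcal L(\mathbb R^{n-1})$, define $\hat u\in\mathcal H$ by (5) in the coordinates $(\Pi y,\langle\ell,y\rangle)$, using a nonnegative cutoff equal to $1$ near $0$. The map $u\mapsto\hat u$ is linear and preserves maxima. Hence $u\mapsto D\hat u$ satisfies the hypotheses of the claim in dimension $n-1$.

For $g\in\mathcal H$, put $g_\ell(d):=g(\ell+\Pi^{\rm T}d)$. This is the function used in the recursive definition of the directed subdifferential [3]. Since $\widehat{g_\ell}=g$ near $\ell$, the inductive hypothesis shows that $Dg$ is a linear function of $g(\ell)$ and $J_{\rm L}g_\ell(0;N)$, for a fixed $N\in O(n-1)$.

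Put $M:=[\ell\ \ \Pi^{\rm T}N]$. Definition 1 gives $g_\ell^{(j)}=g^{(j+1)}\circ\Pi^{\rm T}$. Together with (L2), this yields
$$
g(\ell)=\langle J_{\rm L}g(0;M),\ell\rangle,\qquad J_{\rm L}g_\ell(0;N)=\Pi\,J_{\rm L}g(0;M),
$$
which proves the claim. ∎

## 4. Conclusion

The agreement found in [7] between two exact calculi reflects a constraint on all measurable ones. On L-smooth functions, every measurable local construction with an exact sum rule is determined by the function value and the directional derivative. If the construction is real-valued and additive, it is a multiple of the function value plus an integral of L-derivatives. Compatibility with Clarke's generalized Jacobian makes this integral an average, and the maximum rule reduces it to a single L-derivative.

These results concern rules defined on the whole space of L-smooth functions. They make no claim about rules defined only on a smaller class, such as the semialgebraic functions, since the infinite sums used in the proofs need not remain in such a class. The representing measures are generally not unique: for example, $f'(x;\ell)=\langle J_{\rm L}f(x;M),\ell\rangle$ for every $M\in O(n)$ with first column $\ell$.
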